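# User-Level Private Saddle Points and Variational Inequalities: Optimal Rates in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic saddle-point problems and monotone variational inequalities in which each of $n$ users holds $m$ samples, and all the samples of a user must be protected together. The usual way to limit a user's influence is to clip, but clipping destroys monotonicity. We instead tie each user's copy of the model to the server's copy by a force of bounded norm. The sum of these forces has the sensitivity and the concentration of a sum of independent bounded vectors.

This gives an $(\varepsilon,\delta)$-private algorithm with strong gap $\tilde O\big(1/\sqrt{nm}+\sqrt d/(\varepsilon n\sqrt m)\big)$, which is optimal up to logarithms. It visits each user once and needs only $\tilde O(1/\varepsilon)$ users. With no smoothness assumption, it makes $\tilde O(nm)$ single-sample resolvent calls in expectation. For operators with Lipschitz constant up to $\sqrt{nm}$, it makes $\tilde O(nm)$ ordinary evaluations in expectation. The same method is optimal up to logarithms under user-level local privacy, and for heavy-tailed operators under pure privacy.

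## 1 Introduction

Many learning problems ask for an equilibrium. Examples include worst-group risk minimization, learning under constraints, and policy evaluation. In the convex setting they are instances of a stochastic monotone variational inequality (VI). Their data often come from people who each contribute many records, which calls for *user-level* differential privacy [1].

Suppose that $n$ users hold $m$ samples each, the domain $X\subset\mathbb R^d$ has diameter $D$, and gradients are bounded by $G$. For convex *minimization*, the optimal private error is, up to logarithms [1, 2, 4],

$$GD\Big(\frac1{\sqrt{nm}}+\frac{\sqrt d}{\varepsilon n\sqrt m}\Big).\tag{1}$$

For saddle points and VIs, efficient optimal algorithms are known when $m=1$ [11, 12]. We ask whether (1) can be attained for these problems for every $m$, at about the cost of reading the data.

To gain the factor $\sqrt m$ in the privacy term, a user's influence must be limited to about $G/\sqrt m$, far below the size of the operator. Fast private algorithms also rely on updates that do not expand distances [17]. The standard tools fail already for the rotation $B(x)=(x_2,-x_1)$. Every explicit step $x\mapsto x-\lambda B(x)$ expands distances. Clipping $B$ to norm one gives a map that is not monotone, as the points $(2,0)$ and $(0,1)$ show. There is also no loss function whose values could measure progress.

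**Our contributions**: We answer the question positively by relaxing the requirement that everyone use the same model. A quadratic penalty ties the samples of a user together, and a norm penalty ties the user to the server. We:

- (**Algorithmic**) give an update for arbitrary monotone operators that is nonexpansive and has bounded displacement (Algorithm 1, Proposition 1);
- (**Statistical**) prove the rate (1) for the strong gap, with no smoothness assumption and with a minimum number of users that does not depend on $d$ (Theorem 2);
- (**Computational**) show that a near-linear number of oracle calls suffices (Theorem 3);
- (**Statistical**) determine the rates, up to logarithms, under user-level local privacy and for heavy-tailed operators under pure privacy (Theorems 4 and 5).

Table 1 compares these results with earlier ones.

**Table 1: Comparison of private algorithms.** Logarithms are omitted and $G=D=1$.

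| Method | Problem | Privacy | Error | Cost |
|---|---|---|---|---|
| [11, 12] | saddle, VI | $m=1$ | $\frac1{\sqrt n}+\frac{\sqrt d}{\varepsilon n}$ | polynomial; near-linear for smooth saddle problems |
| [11, 12] with [13] | saddle, VI | user | (1) for constant $\varepsilon$ | not polynomial |
| [5] | smooth minimization | user | (1) | $\beta^{1/4}(nm)^{9/8}+\beta^{1/2}n^{1/4}m^{5/4}$ at $n=d$, $\varepsilon=1$ |
| [5] | smooth minimization | user | $\frac{\sqrt d}{\varepsilon\sqrt{nm}}$ | $nm$ |
| [2] | smooth minimization, $m<d/\varepsilon^2$ | user, local | $\frac{\sqrt d}{\varepsilon\sqrt{nm}}$ | $nm$ |
| This paper | saddle, VI | user | (1) | $nm$ resolvents, or $nm+\beta\sqrt{nm}$ evaluations (expected) |
| This paper | saddle, VI | user, local | $\frac{\sqrt d}{\varepsilon\sqrt{nm}}$ | one message per user |

*Here $\beta$ is the Lipschitz constant of the gradient or operator.*

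**Related work**: User-level private minimization is studied in [1–7]. Asi and Liu [4] raised the question of linear time for smooth losses. The papers [5, 6] identify the instability of outlier removal as the obstacle. Private VIs and saddle points with $m=1$ were treated in [9, 10] for the weak gap, and by Bassily, Guzmán and Menart [11, 12] for the strong gap. The generic reduction of [13] transfers item-level results to users with a gain of $\sqrt m$, but it is not efficient. We know of no earlier efficient algorithm that attains (1) for operators that are not gradients.

Several of our ingredients have precedents.

- Replacing an agreement constraint by a weighted penalty is common in consensus optimization. See [15] for quadratic penalties and [16] for norm penalties. Our quadratic penalty amounts to Moreau–Yosida smoothing, which [29] used for private minimization.
- Our bounded force is a resolvent step for the bounded approximant of Fitzpatrick and Phelps [14]. For gradients it corresponds to the Lipschitz extension, which Lowy [8] used for heavy-tailed private minimization.
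- Outer loops with shrinking proximal parameters appear in [11, 17, 18, 19].
- Lemma 3 adapts an argument of Pinelis [20]. The aggregation step for few users follows [4, 21].

**Outline**: Section 2 states the problem. Section 3 gives the algorithms and the lemmas used to analyze them. Section 4 contains the main results, and Section 5 concludes. All proofs are in the supplementary section.

## 2 Problem Formulation

Let $X\subset\mathbb R^d$ be compact and convex, with diameter $D$ and Euclidean projection $\Pi_X$. Its normal cone is $N_X(x)=\{\nu:\langle\nu,u-x\rangle\le0\text{ for all }u\in X\}$.

**Definition 1.** A possibly set-valued operator $B$ on $X$ is *monotone* if $\langle g-g',x-x'\rangle\ge0$ whenever $g\in B(x)$ and $g'\in B(x')$. For $y\in\mathbb R^d$ and $s>0$, its *resolvent* is the point $J=J^B_s(y)\in X$ for which

$$V^B_s(y):=\frac{y-J}{s}\in B(J)+N_X(J).$$

The operator $B+N_X$ is also monotone, so $J$ is unique. If $B$ is continuous, $J$ exists by Brouwer's theorem. If $B=\partial f$, it is the usual proximal point.

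**Assumption 1.** For every sample $z$, the operator $A(\cdot,z)$ is monotone on $X$, its values are nonempty and have norm at most $G$, and its resolvents exist.

Resolvents exist for continuous operators. They also exist for the subdifferential operator of a convex–concave function that is finite near $X$. We take all maps to be measurable in $z$.

User $i$ holds $z_{i1},\dots,z_{im}$, and all $nm$ samples are drawn independently from one unknown distribution. We measure error by

$$\mathrm{Gap}(x)=\sup_{u\in X}\mathbb E_z\,h(x,u,z),$$

where $h$ is one of the following.

- For a VI, $h(x,u,z)=\langle A(u,z),x-u\rangle$, using any fixed selection of $A$.
- For a saddle problem on $X=X_1\times X_2$ with a convex–concave loss $f$, we take $A=\partial_1f\times\partial_2(-f)$ and $h(x,u,z)=f(x_1,u_2,z)-f(u_1,x_2,z)$. This gives the duality gap, which is the excess risk when $X_2$ is a point.

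In both cases,

$$h(x,u,z)\le\langle g,x-u\rangle\ \text{ for all }g\in A(x,z),\qquad h(\cdot,u,z)\text{ is }2G\text{-Lipschitz}.\tag{2}$$

In particular, $\mathrm{Gap}\le GD$. We bound the *strong* gap $\mathbb E\,\mathrm{Gap}(\hat x)$ of the output $\hat x$. The weak gap takes the supremum outside the expectation over $\hat x$ and can be much smaller [11].

**Definition 2.** An algorithm is *user-level $(\varepsilon,\delta)$-private* if, for any two data sets that differ in one user's samples, the probabilities $P,P'$ of any output event satisfy $P\le e^\varepsilon P'+\delta$. The case $\delta=0$ is *pure* privacy. A protocol is *user-level $\varepsilon$-locally private* if the users speak once each, in order, and each message is a purely $\varepsilon$-private function of its sender's samples, given the earlier messages.

We call the first model *central*. Throughout, $0<\varepsilon<1$ and $\delta\le1/2$, and $C$ denotes an absolute constant.

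Each user will be represented by one operator $B_i$. The core of the analysis uses only the following condition, which has parameters $\sigma,\tau,\psi$.

**Assumption 2.** The maps $B_1,\dots,B_n:X\to\mathbb R^d$ are i.i.d., continuous and monotone, with continuous mean $\bar B$. For every $x\in X$, the noise $\xi=B_i(x)-\bar B(x)$ satisfies

$$\mathbb E\|\xi\|^2\le\sigma^2,\qquad\mathbb E\big[\|\xi\|\,\mathbf 1\{\|\xi\|>\tau/4\}\big]\le\psi.$$

**Definition 3.** A point $x\in X$ is an *$(\alpha,r)$-solution* for $\bar B$ if there are $p\in X$ and $a\in\bar B(p)+N_X(p)$ with $\|x-p\|\le r$ and $\|a\|\le\alpha$.

## 3 Proposed Algorithms

### 3.1 Relaxing consensus

**Within a user.** For $\kappa>0$, define

$$A^\kappa(x,z)=V_\kappa^{A(\cdot,z)}(x),\qquad B_i=\frac1m\sum_{j=1}^mA^\kappa(\cdot,z_{ij}).\tag{3}$$

One evaluation of $A^\kappa$ is one *resolvent call*. If $A$ is continuous we also allow $\kappa=0$, with $A^0=A$.

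**Between a user and the server.** Let $B$ be continuous and monotone. Given $y\in\mathbb R^d$, a step size $\lambda>0$ and a cap $\tau>0$, put

$$s^*=\min\{s\ge\lambda:\|V^B_s(y)\|\le\tau\},\qquad v=V^B_{s^*}(y),\qquad\theta=y-\lambda v.\tag{4}$$

We call $v$ the *capped force*. The user lengthens its own step until the force has norm at most $\tau$. The server then takes a step of size $\lambda$ along that force.

When $A=\partial f$, equations (3) and (4) describe the minimizer, over $\theta\in\mathbb R^d$ and $w,w_1,\dots,w_m\in X$, of

$$\frac1m\sum_{j=1}^m\Big[f(w_j,z_{ij})+\frac{\|w_j-w\|^2}{2\kappa}\Big]+\tau\|w-\theta\|+\frac{\|\theta-y\|^2}{2\lambda}.$$

A general operator has no such objective, but (3) and (4) still make sense.

**Noise.** Fix an integer $L\ge1$. In the central model we use a noise vector $\zeta$ and a number $\Gamma$ chosen as follows.

- For $\delta>0$, $\zeta$ is Gaussian with standard deviation $4\tau\sqrt{2\ln(1.25/\delta)}/\varepsilon$ in each coordinate, and $\Gamma=10\sqrt{(d+L)\ln(1.25/\delta)}/\varepsilon$.
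- For $\delta=0$, $\zeta$ has density proportional to $\exp(-\varepsilon\|\zeta\|/(4\tau))$, and $\Gamma=8(d+L)/\varepsilon$.

Adding $\zeta$ makes any two vectors at distance at most $4\tau$ $(\varepsilon,\delta)$-indistinguishable [28]. The Gaussian and Gamma tail bounds give $\Pr[\|\zeta\|>\tau\Gamma]\le e^{-L}$.

In the local model we set $\zeta=0$ and use the randomizer $\mathcal R$ of [22]. On the ball of radius $\tau$ it is purely $\varepsilon$-private and unbiased. Its output has norm at most $c_0\tau\sqrt d/\varepsilon$, for an absolute constant $c_0\ge1$.

> **Algorithm 1: One phase**
>
> Input: an anchor $x\in X$, parameters $\Lambda,\tau$, and users $B_1,\dots,B_N$.
>
> 1. Set $S_0=0$.
> 2. For $t=1,\dots,N$:
>    - Set $\lambda_t=\Lambda/t$ and $y_t=x-\lambda_tS_{t-1}$.
>    - Let $(s_t,v_t,\theta_t)$ be given by (4) for $(B_t,y_t,\lambda_t)$.
>    - Compute any $\hat v_t$ with $\|\hat v_t\|\le\tau$ and $\|\hat v_t-v_t\|\le\tau/N$.
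>    - Set $S_t=S_{t-1}+\hat v_t$ (central) or $S_t=S_{t-1}+\mathcal R(\hat v_t)$ (local).
> 3. Return $\Pi_X\big(x-\Lambda(S_N+\zeta)/N\big)$.

A phase estimates the population resolvent $J^{\bar B}_\Lambda(x)$. The outer loop repeats this with smaller and smaller $\Lambda$.

> **Algorithm 2: Outer loop**
>
> Input: the number of phases $L$ and an accuracy parameter $\eta$.
>
> 1. Set $N=\lfloor n/L\rfloor$ and choose any $x_0\in X$.
> 2. For $k=1,\dots,L$, run a phase on $N$ unused users, with anchor $x_{k-1}$ and $\Lambda_k=2^{1-k}D/\eta$. Call its output $x_k$.
> 3. Return $x_L$.

When there are fewer than roughly $\sqrt d/\varepsilon$ users, we replace Algorithm 1 by a simpler phase. That phase is Algorithm 3 in Section A.1.

### 3.2 Tools for the analysis

The first lemma gives the benefit and the price of the quadratic penalty.

**Lemma 1.** *Let Assumption 1 hold. On $X$, the map $A^\kappa(\cdot,z)$ is bounded by $G$ and satisfies*

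$$\langle A^\kappa(x,z)-A^\kappa(x',z),\,x-x'\rangle\ge\kappa\|A^\kappa(x,z)-A^\kappa(x',z)\|^2.\tag{5}$$

*Every $(\alpha,r)$-solution $x$ for $\mathbb E_zA^\kappa(\cdot,z)$ has $\mathrm{Gap}(x)\le\alpha D+2Gr+\kappa G^2$. When $\kappa=0$, the gap bound needs only that the mean operator is bounded by $G$.*

The second lemma shows that capping preserves monotonicity.

**Lemma 2.** *Let $B$ be continuous and monotone.*

*(a) For $s<s'$, the vectors $v=V^B_s(y)$ and $v'=V^B_{s'}(y)$ satisfy*

$$\|v-v'\|^2\le\|v\|^2-\|v'\|^2,\qquad\|v-v'\|\le(s'/s-1)\|v'\|.$$

*Consequently (4) is well defined, and the capped force has norm exactly $\tau$ whenever $s^*>\lambda$.*

*(b) If $(v,\theta)$ and $(v',\theta')$ are given by (4) at $y$ and $y'$, then $\langle v-v',\theta-\theta'\rangle\ge0$.*

*(c) If $g\in B(p)+N_X(p)$ and $\|g\|\le\tau/2$, then $\langle v-g,\theta-p\rangle\ge(s^*-\lambda)\tau^2/2$.*

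The third lemma concerns a process whose norm is dominated, step by step, by that of a random walk.

**Lemma 3.** *Let $W_t,\Delta_t\in\mathbb R^d$ and $c_t\ge0$ be adapted to a filtration $(\mathcal F_t)$, with $W_0=0$. Suppose that, for every $t$,*

$$\|W_t\|\le\|W_{t-1}+\Delta_t\|+c_t,\qquad\|\Delta_t\|\le b,$$

$$\mathbb E[\|\Delta_t\|^2\mid\mathcal F_{t-1}]\le\nu^2,\qquad\langle\mathbb E[\Delta_t\mid\mathcal F_{t-1}],W_{t-1}\rangle\le0.$$

*Then $\|W_T\|\le\sum_{t\le T}c_t+2\nu\sqrt{TL}+bL$ with probability at least $1-2e^{-L}$.*

The last lemma controls the outer loop without function values. Write $p_k=J^{\bar B}_{\Lambda_k}(x_{k-1})$ and $a_k=V^{\bar B}_{\Lambda_k}(x_{k-1})$. Say that phase $k$ *succeeds* if $\|x_k-p_k\|\le\Lambda_k\eta$.

**Lemma 4.** *If phases $1,\dots,k-1$ succeed, then $\|a_k\|\le2\sqrt k\,\eta$. If all phases succeed, then $x_L$ is a $(2\sqrt L\,\eta,\,2^{1-L}D)$-solution for $\bar B$.*

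## 4 Analysis and Main Results

We first analyze the method under Assumption 2. We then apply it to the central model, the local model and heavy tails.

### 4.1 Sensitivity and accuracy

Each force depends on all earlier users. Even so, their sum behaves like a sum of independent vectors in the two respects we need.

**Proposition 1** (Sensitivity)**.** *In the central version of Algorithm 1, let the $B_t$ be arbitrary continuous monotone maps. Replacing one of them changes $S_N$ by at most $4\tau$, for all admissible choices of the $\hat v_t$ in the two runs.*

**Proposition 2** (Accuracy)**.** *Let Assumption 2 hold, and suppose that $\|V^{\bar B}_\Lambda(x)\|\le\tau/4$. With probability at least $1-4e^{-L}$, Algorithm 1 returns a point within $\Lambda\eta$ of $J^{\bar B}_\Lambda(x)$, where*

$$\eta=2\sigma\sqrt{L/N}+17\psi+\tau(4L+\Gamma)/N\qquad\text{(central)},\tag{6}$$

$$\eta=8c_0\tau\sqrt{dL/(\varepsilon^2N)}+17\psi\qquad\text{(local, }N\ge L).\tag{7}$$

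The hypothesis bounds only the force at the population resolvent. The operator itself may be much larger than $\tau$. Lemma 4 maintains this hypothesis from one phase to the next.

**Theorem 1** (General guarantee)**.** *Algorithm 2, with Algorithm 1 as its phase, is user-level private in the chosen model. Suppose that Assumption 2 holds, that $\eta$ is given by (6) or (7), and that $8\sqrt L\,\eta\le\tau$. Then, with probability at least $1-4Le^{-L}$, the output is a $(2\sqrt L\,\eta,\,2^{1-L}D)$-solution for $\bar B$.*

### 4.2 The central model

Under Assumption 1 we use the operators (3) and the parameters

$$L=\lceil4\ln(2nm)\rceil,\quad\kappa=\frac D{G\sqrt{nm}},\quad\tau=16G\sqrt{\frac Lm},\quad\sigma=\frac G{\sqrt m},\quad\psi=4Ge^{-L}.\tag{8}$$

Let $N_0=24\sqrt L\,(4L+\Gamma)$. If $N\ge N_0$, the phase is Algorithm 1 and $\eta$ is given by (6). Otherwise the phase is Algorithm 3 and $\eta=\tau(1/2+14\Gamma/N)$.

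**Theorem 2** (Optimal strong gap)**.** *Let Assumption 1 hold, let $\delta>0$, and let $n\ge25L(L+\ln(1/\delta))/\varepsilon$. The algorithm just described is user-level $(\varepsilon,\delta)$-private, and*

$$\mathbb E\,\mathrm{Gap}(x_L)\le CGD\left(\frac{L^{3/2}}{\sqrt{nm}}+\frac{L^{7/2}\sqrt{d\ln(1/\delta)}}{\varepsilon n\sqrt m}\right).$$

*For continuous operators, the same holds with $\kappa=0$.*

*Remark 1.* For linear losses, both gaps equal the excess risk. The known lower bound for such losses, with $\delta$ polynomially small, is the minimum of $GD$ and (1), up to logarithms. See [1, Theorem 6] and also [7, Theorem 4.6]. Theorem 2 is therefore optimal up to logarithms.

In the next theorem, $\tilde O$ hides powers of $\ln(nm)$ and, where $\beta$ appears, of $\ln(2+\beta D/G)$.

**Theorem 3** (Near-linear oracle cost)**.** *The algorithm of Theorem 2 can be implemented with each of the following costs.*

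*(a) With no further assumption, it makes $\tilde O(nm)$ resolvent calls, in expectation over the data and its own randomness. On every fixed data set, the expected number is $\tilde O(n^{3/2}m)$.*

*(b) If every $A(\cdot,z)$ is $\beta$-Lipschitz, it needs no resolvent oracle. It makes $\tilde O(nm+\sqrt{nm}\,\beta D/G)$ evaluations of $A$, in expectation over the data and its own randomness.*

*(c) Under the assumption of (b), the version with $\kappa=0$ makes an expected $\tilde O(nm(1+\beta D/G))$ evaluations on every fixed data set.*

*Remark 2.* Each penalty weight governs one trade-off. Raising $\tau$ reduces the bias $\psi$ and increases the privacy noise. Lowering $\kappa$ reduces the bias $\kappa G^2$ and worsens the condition number $s_t/\kappa$ of the user's subproblem. The main step in Theorem 3 is to show that the lengthened steps $s_t$ are, on average, of the same order as $\Lambda/t$.

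### 4.3 Local privacy and heavy tails

**Theorem 4** (Local model)**.** *Let Assumption 1 hold, use (7) and (8), and let $n\ge CL^3d/\varepsilon^2$ for a large enough $C$. The local version of Algorithm 2 is user-level $\varepsilon$-locally private, and*

$$\mathbb E\,\mathrm{Gap}(x_L)\le CL^2\,GD\sqrt{\frac d{\varepsilon^2nm}}.$$

*Conversely, if $n\ge d/\varepsilon^2$, every user-level $\varepsilon$-locally private protocol has expected gap at least $\frac1{62}GD\sqrt{d/(\varepsilon^2nm)}$ on some instance.*

The converse is a standard argument, given for completeness (compare [26, 27]). The upper bound is the new part.

**Theorem 5** (Heavy tails, pure privacy)**.** *Let $m=1$, and let each $A(\cdot,z)$ be continuous and monotone. Suppose that the mean operator is continuous and bounded by $G$. Suppose also that, at every point, the noise satisfies $\mathbb E\|\xi\|^2\le\sigma^2$ and $\mathbb E\|\xi\|^q\le\sigma_q^q$, where $q\ge2$ and $0<\sigma\le\sigma_q$. For every integer $L\ge1$ with $n\ge2400L^2(d+L)/\varepsilon$, there is a purely $\varepsilon$-private algorithm such that, with probability at least $1-4Le^{-L}$,*

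$$\mathrm{Gap}(x_L)\le CD\left(\frac{L^{3/2}\sigma}{\sqrt n}+\sqrt L\,\sigma_q\Big(\frac{L(d+L)}{\varepsilon n}\Big)^{1-1/q}\right)+2^{2-L}GD.$$

*Remark 3.* Taking $L$ of order $\ln(n+nG/\sigma)$ makes the last term negligible, so $G$ enters only through logarithms. Up to logarithms, the result matches the lower bound for minimization in [8, Theorem 4.1], which holds even when raw moments are bounded. We make no claim about running time in Theorems 4 and 5.

## 5 Conclusion and Future Work

Under user-level approximate or local privacy, monotone equilibrium problems admit the same error as convex minimization, up to logarithms. In the central model this error is attained with a near-linear expected number of oracle calls.

We have not determined the exact logarithmic factors. Our near-linear bound for nonsmooth operators uses resolvent calls, and we do not obtain it from operator evaluations alone. The running time depends on the data, and the privacy guarantee covers only the output. It would be useful to have a data-independent near-linear running time over the whole range of Theorem 3(b).

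## A Supplementary Materials

### A.1 The phase for few users

> **Algorithm 3: One phase with few users**
>
> Input: an anchor $x\in X$, parameters $\Lambda,\tau$, and $N$ users.
>
> 1. Each user $i$ starts from $w_1=x$ and computes, for $j=1,\dots,m$,
> $$w_{j+1}=\Pi_X\Big(w_j-\frac{\Lambda A^\kappa(w_j,z_{ij})+w_j-x}{j}\Big).$$
> Its result is $Y_i=w_{m+1}$.
> 2. Let $n_i=\#\{l:\|Y_i-Y_l\|\le\Lambda\tau\}$, $\omega_i=\max\{0,2n_i/N-1\}$ and $\Omega=\sum_i\omega_i$.
> 3. If $\Omega=0$ or $\Omega+\mathrm{Laplace}(6/\varepsilon)<3N/4$, return $x$.
> 4. Otherwise let $\mu=\sum_i\omega_iY_i/\Omega$ and return $\Pi_X(\mu+14\Lambda\zeta/N)$, where $\zeta$ is the Gaussian vector of Section 3.1.

### A.2 Proofs of the lemmas

**Proof of Lemma 1.** Let $\kappa>0$ and $x\in X$. Write $v=A^\kappa(x,z)$ and $J=x-\kappa v$. Then $v=g+\nu$ with $g\in A(J,z)$ and $\nu\in N_X(J)$. Hence

$$\kappa\|v\|^2=\langle g+\nu,x-J\rangle\le\langle g,x-J\rangle\le G\kappa\|v\|,$$

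so $\|v\|\le G$. For two points $x,x'$ we have

$$\langle v-v',x-x'\rangle=\langle v-v',J-J'\rangle+\kappa\|v-v'\|^2.$$

The first term on the right is nonnegative, which proves (5). In particular, $A^\kappa(\cdot,z)$ is monotone and $1/\kappa$-Lipschitz.

Now let $p,a$ be as in Definition 3, and take $v,J,g$ at the point $p$. By (2), for every $u\in X$,

$$h(J,u,z)\le\langle g,J-u\rangle\le\langle v,J-u\rangle=\langle v,p-u\rangle-\kappa\|v\|^2.$$

The Lipschitz bound in (2) then gives

$$h(p,u,z)\le\langle v,p-u\rangle+\kappa(2G\|v\|-\|v\|^2)\le\langle v,p-u\rangle+\kappa G^2.$$

Since $a-\mathbb Ev\in N_X(p)$, we have $\langle\mathbb Ev,p-u\rangle\le\langle a,p-u\rangle\le\alpha D$. Moving from $p$ to $x$ costs at most $2Gr$.

For $\kappa=0$, take $J=p$ and $v=A(p,z)$. The only Lipschitz bound needed is then that of $\mathbb E_zh(\cdot,u,z)$, which follows from the bound on the mean operator. ∎

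**Proof of Lemma 2.** (a) The two resolvents differ by $s'v'-sv$. Monotonicity gives $\langle v-v',s'v'-sv\rangle\ge0$, that is,

$$s\|v-v'\|^2\le(s'-s)\langle v-v',v'\rangle.$$

The second inequality follows by Cauchy–Schwarz. The first follows by expanding $\|v'+(v-v')\|^2$, since $\langle v-v',v'\rangle\ge0$.

Thus $s\mapsto\|V^B_s(y)\|$ is continuous and nonincreasing. It tends to zero because $X$ is bounded. This proves the claims about (4).

(b) Let $J=y-s^*v$, so that $v\in B(J)+N_X(J)$ and $\theta=J+(s^*-\lambda)v$. Use primes for the same objects at $y'$. Then

$$\langle v-v',\theta-\theta'\rangle=\langle v-v',J-J'\rangle+(s^*-\lambda)\langle v-v',v\rangle+(s^{*\prime}-\lambda)\langle v'-v,v'\rangle.$$

The first term is nonnegative by monotonicity. If $s^*>\lambda$, then $\|v\|=\tau\ge\|v'\|$, so the second term is nonnegative. The third term is handled in the same way.

(c) We have

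$$\langle v-g,\theta-p\rangle=\langle v-g,J-p\rangle+(s^*-\lambda)\langle v-g,v\rangle.$$

The first term is nonnegative. If $s^*>\lambda$, then $\langle v-g,v\rangle\ge\tau^2-\tau^2/2$. ∎

**Proof of Lemma 3.** Let $\gamma=\min\{1/b,\sqrt{L/(T\nu^2)}\}$ and $\varphi(w)=\cosh(\gamma\|w\|)$. This function is smooth, and its gradient at $w$ is a nonnegative multiple of $w$. The eigenvalues of its Hessian are $\gamma^2\varphi(w)$ and $\gamma\sinh(\gamma\|w\|)/\|w\|\le\gamma^2\varphi(w)$. We also have $\cosh(r+c)\le e^c\cosh r$ for $c\ge0$.

For $\|\Delta\|\le b$, Taylor's formula therefore gives

$$\varphi(w+\Delta)\le\varphi(w)+\langle\nabla\varphi(w),\Delta\rangle+\gamma^2\|\Delta\|^2\varphi(w)\int_0^1(1-u)e^u\,du.$$

The integral equals $e-2<1$. Hence $M_t=\varphi(W_t)\exp(-\gamma\sum_{i\le t}c_i)$ satisfies $\mathbb E[M_t\mid\mathcal F_{t-1}]\le e^{\gamma^2\nu^2}M_{t-1}$.

Using $\cosh r\ge e^r/2$ and Markov's inequality, with probability at least $1-2e^{-L}$,

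$$\|W_T\|-\sum_{t\le T}c_t\le L/\gamma+T\gamma\nu^2\le bL+2\nu\sqrt{TL}.\qquad∎$$

**Proof of Lemma 4.** First, $\|a_1\|\le D/\Lambda_1=\eta$. Suppose that phase $k$ succeeds, and let $b=(x_k-p_k)/\Lambda_{k+1}$, so that $\|b\|\le2\eta$.

We have $p_{k+1}-p_k=\Lambda_{k+1}(b-a_{k+1})$. Monotonicity of $\bar B+N_X$ gives $\langle a_{k+1}-a_k,a_{k+1}-b\rangle\le0$. So $a_{k+1}$ lies in the ball that has the segment from $a_k$ to $b$ as a diameter. By the parallelogram law,

$$\|a_{k+1}\|\le\tfrac12\big(\|a_k+b\|+\|a_k-b\|\big)\le\sqrt{\|a_k\|^2+\|b\|^2}.$$

By induction, $\|a_k\|^2\le4k\eta^2$. If the last phase also succeeds, then $\|x_L-p_L\|\le\Lambda_L\eta=2^{1-L}D$. ∎

### A.3 Proofs of the propositions and Theorem 1

**Proof of Proposition 1.** Let $\Phi_t(S)=S+v$, where $v$ is the capped force of $B_t$ at $y=x-\lambda_tS$. Then $\theta=x-\lambda_t\Phi_t(S)$. Lemma 2(b) gives $\langle v-v',\Phi_t(S)-\Phi_t(S')\rangle\le0$, and so

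$$\|S-S'\|^2=\|\Phi_t(S)-\Phi_t(S')-(v-v')\|^2\ge\|\Phi_t(S)-\Phi_t(S')\|^2.$$

Thus $\Phi_t$ is nonexpansive, and it moves every point by at most $\tau$.

Consider two runs with exact forces. They agree until the replaced user, differ by at most $2\tau$ just after that user, and never move further apart. By nonexpansiveness, a run with approximate forces is within $t\tau/N$ of the corresponding exact run at time $t$. The total difference is at most $4\tau$. ∎

**Proof of Proposition 2.** Let $p=J^{\bar B}_\Lambda(x)$, $a=(x-p)/\Lambda$ and $\xi_t=B_t(p)-\bar B(p)$. The $\xi_t$ are i.i.d. and centered, and

$$g_t:=a+\xi_t\in B_t(p)+N_X(p).$$

Define $W_t=S_t-ta$ and $\tilde W_t=W_{t-1}+v_t-a$. Since $p=x-\lambda_tta$,

$$\theta_t-p=-\lambda_t\tilde W_t,\qquad W_{t-1}+\xi_t=\tilde W_t-(v_t-g_t).$$

Call user $t$ *typical* if $\|\xi_t\|\le\tau/4$. For such a user $\|g_t\|\le\tau/2$, and Lemma 2(c) gives $-2\langle v_t-g_t,\tilde W_t\rangle\ge\tau^2(s_t/\lambda_t-1)$. Therefore

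$$\|\tilde W_t\|^2+\tau^2\Big(\frac{s_t}{\lambda_t}-1\Big)\le\|W_{t-1}+\xi_t\|^2.\tag{9}$$

For any user, $\|\tilde W_t\|\le\|W_{t-1}\|+2\tau$.

Let $I_t$ be the indicator that user $t$ is not typical. Let $\Delta_t$ be $\xi_t(1-I_t)$ minus its mean. That mean has norm at most $\psi$, because $\xi_t$ is centered. In both cases, therefore,

$$\|W_{t-1}+\hat v_t-a\|\le\|W_{t-1}+\Delta_t\|+c_t,\qquad c_t=\psi+2\tau I_t+\tau/N.\tag{10}$$

Moreover, $\|\Delta_t\|\le\tau/2$ and $\mathbb E\|\Delta_t\|^2\le\sigma^2$.

Since $\mathbb EI_t\le4\psi/\tau$, we have $\mathbb E\exp(\sum_tI_t)\le\exp(8N\psi/\tau)$. So, with probability at least $1-e^{-L}$, we have $\sum_tI_t\le8N\psi/\tau+L$, and then

$$\sum_tc_t\le17N\psi+3\tau L.$$

In the central model, the left side of (10) is $\|W_t\|$. Lemma 3 gives, with overall probability at least $1-3e^{-L}$,

$$\|W_N\|\le2\sigma\sqrt{NL}+17N\psi+4\tau L.$$

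The output is within $\Lambda(\|W_N\|+\|\zeta\|)/N$ of $p$. The tail bound on $\zeta$ now gives (6).

In the local model, follow each step (10) by a second step with the centered increment $\mathcal R(\hat v_t)-\hat v_t$. Put $H=c_0\tau\sqrt d/\varepsilon\ge\tau$. Lemma 3 applies with $T=2N$, $\nu=H$ and $b=2H$. For $N\ge L$ it gives

$$\|W_N\|\le17N\psi+3\tau L+2H\sqrt{2NL}+2HL\le17N\psi+8H\sqrt{NL},$$

which is (7). ∎

**Proof of Theorem 1.** In the central model, fix the anchor and two neighboring inputs to a phase. By Proposition 1, any realizations of $S_N$ on the two inputs are within $4\tau$. Adding $\zeta$ makes them $(\varepsilon,\delta)$-indistinguishable, and averaging over the realizations preserves this. Each user belongs to at most one phase, and later phases see that user only through the output of that phase. So the whole algorithm is private. In the local model, privacy is a property of $\mathcal R$.

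Condition on the first $k-1$ phases and suppose that they succeed. Lemma 4 gives $\|a_k\|\le2\sqrt L\,\eta\le\tau/4$. The users of phase $k$ are independent of its anchor, so Proposition 2 shows that the phase succeeds with probability at least $1-4e^{-L}$. A union bound and Lemma 4 finish the proof. ∎

### A.4 Proof of Theorem 2

The hypothesis on $n$ gives $N\ge24(L+\ln(1/\delta))/\varepsilon$ and $N\ge n/(2L)$. Also $e^{-L}\le(2nm)^{-4}$.

**Assumption 2 holds.** Fix $x\in X$. By Lemma 1, the noise $\xi$ is an average of $m$ independent centered vectors, each with norm at most $2G$ and second moment at most $G^2$. Thus $\mathbb E\|\xi\|^2\le G^2/m$. By Lemma 3, with probability at least $1-2e^{-L}$,

$$\|\xi\|\le\min\big\{2G,\ 2G\sqrt{L/m}+2GL/m\big\}\le4G\sqrt{L/m}=\tau/4.\tag{11}$$

Since $\|\xi\|\le2G$ always, we may take $\psi=4Ge^{-L}$.

**Many users.** Let $N\ge N_0$. By (6) and (8),

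$$\frac{8\sqrt L\,\eta}{\tau}=\sqrt{L/N}+34\sqrt m\,e^{-L}+\frac{8\sqrt L(4L+\Gamma)}N.$$

Each term is at most $1/3$, so Theorem 1 applies. Here

$$2\sqrt L\,\eta\le CG\Big(\frac{L^{3/2}}{\sqrt{nm}}+\frac{L^2(L+\Gamma)}{n\sqrt m}\Big).\tag{12}$$

**Few users: privacy.** Let $N<N_0$, and consider Algorithm 3 on two inputs that differ in user 1. Then $|\omega_1-\omega_1'|\le1$, and $|\omega_i-\omega'_i|\le2/N$ for $i\ne1$. So $|\Omega-\Omega'|\le3$, and the noisy test is $\varepsilon/2$-private.

If both $\Omega$ and $\Omega'$ are below $N/2$, each run returns $x$ except with probability at most $e^{-N\varepsilon/24}\le\delta$.

Otherwise, say $\Omega\ge N/2$. Then $\sum_i\min\{\omega_i,\omega_i'\}\ge N/2-3>1$, so some $l\ne1$ has positive weight in both runs. Within one run, two points of positive weight each have more than $N/2$ neighbors, so they share one. Hence every point of positive weight, in either run, is within $2\Lambda\tau$ of $Y_l$.

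Put $U=\sum_i\omega_i(Y_i-Y_l)$ and $U'=\sum_i\omega'_i(Y'_i-Y_l)$. Then $\|U-U'\|\le8\Lambda\tau$ and $\|U'\|\le2\Lambda\tau\Omega'$. It follows that

$$\|\mu-\mu'\|\le\frac{\|U-U'\|}{\Omega}+\|U'\|\,\frac{|\Omega-\Omega'|}{\Omega\Omega'}\le\frac{28\Lambda\tau}N.$$

For this sensitivity, the noise $14\Lambda\zeta/N$ gives $(\varepsilon/2,\delta)$-privacy. By composition, the phase is $(\varepsilon,\delta)$-private. As before, so is the whole algorithm.

**Few users: accuracy.** Let $p=J^{\bar B}_\Lambda(x)$. The definition of the resolvent gives, for every $j$,

$$p=\Pi_X\big(p-(\Lambda\bar B(p)+p-x)/j\big).$$

Fix a user $i$. Put $W_j=j(w_{j+1}-p)/\Lambda$ and $\Delta_j=\bar B(p)-A^\kappa(w_j,z_{ij})$. Since $\Pi_X$ is nonexpansive, $\|W_j\|\le\|W_{j-1}+\Delta_j\|$. Also $\|\Delta_j\|\le2G$, and monotonicity of $\bar B$ gives $\langle\mathbb E[\Delta_j\mid\mathcal F_{j-1}],W_{j-1}\rangle\le0$.

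By Lemma 3, with probability at least $1-2e^{-L}$,

$$\|W_m\|\le\min\{2Gm,\ 4G\sqrt{mL}+2GL\}\le6G\sqrt{mL},$$

and so $\|Y_i-p\|\le\Lambda\tau/2$.

If this holds for all $i$, then $\Omega=N$, and the test passes except with probability $e^{-N\varepsilon/24}\le e^{-L}$. If also $\|\zeta\|\le\tau\Gamma$, the phase succeeds with $\eta=\tau(1/2+14\Gamma/N)$. Thus all phases succeed except with probability $4ne^{-L}$, and Lemma 4 applies. Using $1<N_0/N$,

$$2\sqrt L\,\eta\le CG\,\frac{L^{5/2}(L+\Gamma)}{n\sqrt m}.\tag{13}$$

**The gap.** In both regimes, Lemma 1 and the bound $\mathrm{Gap}\le GD$ give

$$\mathbb E\,\mathrm{Gap}(x_L)\le2\sqrt L\,\eta D+2^{2-L}GD+\kappa G^2+4ne^{-L}GD.\tag{14}$$

The last three terms are $O(GD/\sqrt{nm})$. Substitute (12) or (13), and use $L+\Gamma\le CL\sqrt{d\ln(1/\delta)}/\varepsilon$. ∎

### A.5 Proof of Theorem 3

Algorithm 3 makes one call per sample, and in that regime we take $\kappa=0$ for parts (b) and (c). So assume $N\ge N_0$. Privacy requires the tolerance in Algorithm 1 to be met with certainty, so our solver checks its answer before returning it.

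**Step 1: a certified solver.** Fix a user with operator $B=\frac1m\sum_jA_j$, where $A_j=A^\kappa(\cdot,z_{ij})$. Given $y$, $s$ and a tolerance $\varrho$, we compute $w^*=J_s^B(y)$ to within $\varrho$ by loopless SVRG [23].

Let $\gamma=\kappa/3$, $c=1+\gamma/s$ and $P(u)=\Pi_X((u+\gamma y/s)/c)$. The map $P$ is $1/c$-Lipschitz, and $w^*=P(w^*-\gamma B(w^*))$. Start from any $w=\tilde w\in X$. In each iteration, draw $j$ uniformly and set

$$w^+=P\big(w-\gamma[A_j(w)-A_j(\tilde w)+B(\tilde w)]\big).$$

Independently, set $\tilde w^+=w$ with probability $1/m$, and $\tilde w^+=\tilde w$ otherwise. After $m$ initial calls, an iteration costs three calls in expectation.

Let $Q(w)=\frac1m\sum_j\|A_j(w)-A_j(w^*)\|^2$. The bracket above has mean $B(w)$. Its mean squared distance from $B(w^*)$ is at most $2Q(w)+2Q(\tilde w)$. By (5), $\langle B(w)-B(w^*),w-w^*\rangle\ge\kappa Q(w)$. Hence

$$c^2\,\mathbb E\|w^+-w^*\|^2\le\|w-w^*\|^2-4\gamma^2Q(w)+2\gamma^2Q(\tilde w).$$

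Also $\mathbb EQ(\tilde w^+)=(1-1/m)Q(\tilde w)+Q(w)/m$. So the potential

$$\Psi=c^2\|w-w^*\|^2+4\gamma^2mQ(\tilde w)$$

contracts in expectation by the factor $\max\{c^{-2},1-1/(2m)\}$. Initially $\Psi\le(c^2+m)D^2$.

For the certificate, let $B'(w)=B(w)+(w-y)/s$. This map is $1/s$-strongly monotone and $M$-Lipschitz, with $M=1/\kappa+1/s$. Let $w'=\Pi_X(w-B'(w)/M)$ and $r(w)=\|w-w'\|$. Then

$$\|w-w^*\|\le(1+2sM)\,r(w),\qquad r(w)\le3\|w-w^*\|.\tag{15}$$

For the first bound, the vector $M(w-w')-B'(w)+B'(w')$ lies in $B'(w')+N_X(w')$ and has norm at most $2Mr(w)$. Strong monotonicity then gives $\|w'-w^*\|\le2sMr(w)$. The second bound holds because $w\mapsto w'$ is $2$-Lipschitz and fixes $w^*$.

We accept $w$ if $(1+2sM)r(w)\le\varrho$. By Markov's inequality, this happens with probability at least $1/2$ after $O(m+s/\kappa)$ times a logarithmic number of iterations. If it does not, we restart. The answer is always correct, and the expected cost is $\tilde O(m+s/\kappa)$. The logarithm involves only $m$, $s/\kappa$, $\kappa/s$ and $D/\varrho$.

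**Step 2: finding the capped force.** Let $\vartheta=1/(16N^2)$ and write $V(s)=V_s^B(y)$. Step 1 with $\varrho=\vartheta\tau s$ yields $\tilde V(s)$ within $\vartheta\tau$ of $V(s)$.

Call $s$ *short* if $\|\tilde V(s)\|>(1+\vartheta)\tau$, and *long* otherwise. A short $s$ satisfies $s<s^*$. A long $s$ satisfies $\|V(s)\|\le(1+2\vartheta)\tau$.

If $\lambda$ is long, put $s^+=\lambda$. Otherwise double until a long value appears. Then bisect until a long value $s^+$ is within a factor $1+\vartheta$ of a short one. Every tested value is at most $2s^*$, and $s^+\le(1+\vartheta)s^*$. Lemma 2(a) gives two cases.

- If $s^+\ge s^*$, then $\|V(s^+)-v\|\le\vartheta\tau$.
- If $s^+<s^*$, then $\|v\|=\tau$ and $\|V(s^+)-v\|^2\le((1+2\vartheta)^2-1)\tau^2\le8\vartheta\tau^2$.

Let $\hat v$ be the projection of $\tilde V(s^+)$ onto the ball of radius $\tau$. Its error is at most $4\sqrt\vartheta\,\tau=\tau/N$. The number of tests is $O(\ln(2Ns^*/\lambda))$.

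**Step 3: step lengths on any data set.** In a run with exact forces, $y_1=x$ and $y_t=x/t+(1-1/t)\theta_{t-1}$. The point $\theta_t$ lies on the segment from $y_t$ to a point of $X$. So $y_t\in X$ for all $t$.

By the proof of Proposition 1, the computed $y_t$ is therefore within $\Lambda\tau/N\le\lambda_t\tau$ of $X$. If $s_t>\lambda_t$, then $s_t\tau$ is the distance from $y_t$ to a point of $X$. Hence

$$s_t\le\lambda_t+D/\tau.\tag{16}$$

We have $G/\sqrt{nm}\le\eta\le\tau$. It follows that $D/\tau\le\Lambda_1\le D\sqrt{nm}/G$ and $\Lambda_1/\kappa\le nm$. Every tested $s$ lies between $2^{1-L}\Lambda_1/N$ and $4\Lambda_1$. So all the ratios inside the logarithms above are polynomial in $nm$.

Summing over all users in all phases, the expected number of calls is

$$\tilde O\Big(nm+\kappa^{-1}\,\mathbb E\sum s_t\Big).\tag{17}$$

By (16), $\sum s_t\le2\Lambda_1(1+\ln N)+nD/\tau$. This gives $\tilde O(n^{3/2}m)$ calls on every data set.

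**Step 4: step lengths on random data.** Condition on the start of a phase with $\|a\|\le\tau/4$, and use the notation of the proof of Proposition 2. Both $\|W_t\|$ and $\|\tilde W_t\|$ are at most $2N\tau$, and $\|W_t-\tilde W_t\|\le\tau/N$. So $\|W_t\|^2\le\|\tilde W_t\|^2+5\tau^2$.

Let $b_t=(1-I_t)s_t/\lambda_t$. Using (9) when $I_t=0$, we get

$$\tau^2b_t\le\|W_{t-1}+\xi_t\|^2-\|W_t\|^2+6\tau^2+4N^2\tau^2I_t.$$

Now $\mathbb E\|W_{t-1}+\xi_t\|^2\le\mathbb E\|W_{t-1}\|^2+\tau^2/256$. By (11), $\mathbb EI_t\le2e^{-L}\le1/(8N^2)$. The sum telescopes, and $\sum_{i\le t}\mathbb Eb_i\le7t$ for every $t\le N$. Summation by parts gives

$$\mathbb E\sum_{t\le N}(1-I_t)s_t=\Lambda\sum_{t\le N}\frac{\mathbb Eb_t}t\le7\Lambda(1+\ln N).$$

It remains to count the users who are not typical, or whose phase starts with $\|a\|>\tau/4$. By (11) and the proof of Theorem 1, their expected number is at most $n(2+4L)e^{-L}\le1$. Each has $s_t\le2\Lambda_1$ by (16).

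Summing over the phases, $\mathbb E\sum s_t\le16\Lambda_1(1+\ln N)$. Together with (17) and $\Lambda_1/\kappa\le nm$, this proves (a).

**Step 5: operator evaluations.** A $\mu$-strongly monotone, $M$-Lipschitz VI on $X$ can be solved deterministically to distance $\varrho$ with $O((M/\mu)\ln(2+MD/(\mu\varrho)))$ evaluations [25]. So $\tilde O(1+\beta\kappa)$ evaluations of $A$ give $A^\kappa$ to within $\iota=G/\mathrm{poly}(nm)$, for any fixed polynomial.

In Step 1, these errors change $\sqrt\Psi$ by at most $3\gamma\iota=\kappa\iota$ per iteration. By Minkowski's inequality, they add at most $k\kappa\iota$ to the bound on $\sqrt{\mathbb E\Psi}$ after $k$ iterations. They change $r(w)$ by at most $\kappa\iota$, and we add this amount to the computed $r(w)$ before testing it.

The certificate thus remains valid. For a large enough polynomial, the expected number of calls keeps the same order. Multiplying the bound in (a) by $\tilde O(1+\beta\kappa)$ proves (b).

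For (c), take $\kappa=0$ and replace SVRG by the variance-reduced extragradient method of [24]. Consider a monotone average of $m$ operators that are each $\beta$-Lipschitz, together with a $1/s$-strongly convex proximal term. That method reaches mean squared distance $\varrho^2$ with an expected $O((m+\sqrt m\,\beta s)\ln(2+D/\varrho))$ evaluations.

The certificate (15) holds with $M=\beta+1/s$, and Steps 2 and 3 are unchanged. By (16), the total cost on any data set is

$$\tilde O\big(nm+\sqrt m\,\beta(\Lambda_1+nD/\tau)\big)=\tilde O\big(nm(1+\beta D/G)\big).\qquad∎$$

### A.6 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Assumption 2 was verified in Section A.4. By (7),

$$\frac{8\sqrt L\,\eta}\tau=64c_0L\sqrt{\frac d{\varepsilon^2N}}+34\sqrt m\,e^{-L}.$$

When $n\ge CL^3d/\varepsilon^2$, this is at most one and $N\ge L$. So Theorem 1 applies, with $2\sqrt L\,\eta\le CL^2G\sqrt{d/(\varepsilon^2nm)}$. The upper bound follows as in (14).

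For the converse, let $X=[-D/(2\sqrt d),D/(2\sqrt d)]^d$ and $A(x,z)=z\in\{\pm G/\sqrt d\}^d$. Put $\gamma^2=d/(60\varepsilon^2nm)\le1/(60m)$. For $b\in\{\pm1\}^d$, let the coordinates of $z$ be independent with means $b_j\gamma G/\sqrt d$. Then

$$\mathrm{Gap}(x)\ge\frac{\gamma GD}{2d}\,\#\{j:b_jx_j\ge0\}.\tag{18}$$

Let $b^j$ be $b$ with coordinate $j$ flipped. Let $\ell_j$ be the likelihood ratio of $b^j$ to $b$ for one user's data $Z$. Under $b$, the variables $\ell_j-1$ are independent and centered, with variance

$$\big(1+4\gamma^2/(1-\gamma^2)\big)^m-1\le5m\gamma^2.$$

Condition on the earlier messages. Let $\pi(o\mid Z)$ be the density of the user's message $o$, and let $\pi_b(o)$ be its average under $b$. The ratio $r_j=\pi_{b^j}(o)/\pi_b(o)$ satisfies

$$r_j-1=\mathbb E_b\Big[(\ell_j-1)\Big(\frac{\pi(o\mid Z)}{\pi_b(o)}-1\Big)\Big].$$

By privacy, the second factor has absolute value at most $e^\varepsilon-1\le\sqrt3\,\varepsilon$. Bessel's inequality gives $\sum_j(r_j-1)^2\le15m\gamma^2\varepsilon^2$.

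Privacy also gives $r_j\ge1/e$, and $-\ln r\le-(r-1)+(r-1)^2$ in that range. Each $r_j$ has mean one under $\pi_b$. By the chain rule, the transcript laws $Q_b$ satisfy

$$\sum_j\mathrm{KL}(Q_b\,\|\,Q_{b^j})\le15nm\gamma^2\varepsilon^2=d/4.$$

By Pinsker's inequality and Cauchy–Schwarz, the average over $j$ of $\mathrm{TV}(Q_b,Q_{b^j})$ is at most $1/2$. For uniformly random $b$, the expected count in (18) is therefore at least $d/4$. So for some $b$ the expected gap is at least $\gamma GD/8$. Since $8\sqrt{60}<62$, the claim follows. ∎

**Proof of Theorem 5.** Take $B_i=A(\cdot,z_{i1})$ and use the noise for $\delta=0$. Let

$$\rho=\frac{4L+\Gamma}N\le\frac{24L(d+L)}{\varepsilon n}\le\frac1{100L},\qquad\tau=4\sigma_q\rho^{-1/q}.$$

Assumption 2 holds with $\psi=\sigma_q^q/(\tau/4)^{q-1}=\tau\rho/4$. Then (6) becomes

$$\eta=2\sigma\sqrt{L/N}+21\sigma_q\rho^{1-1/q}.$$

Since $\sigma\le\tau/4$ and $2\sqrt{L/N}\le\sqrt\rho$,

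$$8\sqrt L\,\eta\le\tau\big(2\sqrt{L\rho}+42\sqrt L\,\rho\big)\le\tau.$$

Theorem 1 and Lemma 1 with $\kappa=0$ give $\mathrm{Gap}(x_L)\le2\sqrt L\,\eta D+2^{2-L}GD$ with probability at least $1-4Le^{-L}$. Substituting $N\ge n/(2L)$ and the bound on $\rho$ gives the stated inequality. ∎
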